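# Sharp Rank Thresholds for Missingness-Pattern-Adaptive Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Missingness-pattern-adaptive classifiers generate one weight vector per pattern from a shared dictionary of rank $k$. We determine how small $k$ can be in the worst case when the pattern encoder is unrestricted. We consider two equally likely Gaussian classes with a common covariance and $d\to\infty$ features, each observed independently with a fixed probability $p=1-q$. There are two sharp thresholds for the ratio $\alpha=k/d$. If $\alpha<\min(p,q)$, there are instances, with condition number independent of $d$, whose Bayes error is arbitrarily small while every dictionary has error arbitrarily close to $1/2$. If $q<\alpha<p$, a random whitened dictionary asymptotically retains at least a fraction $(\alpha-q)/(p-q)$ of the Fisher ratio for every covariance. This fraction is optimal up to an absolute constant when $\alpha\ge 2q$. Vanishing excess error can be guaranteed when $\alpha>p$ and cannot be guaranteed when $\alpha<p$. For pattern-gated neural networks of any depth, the rank plus the first-layer width must be linear in $d$ to avoid chance-level error in the worst case.

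**Index Terms**—Missingness patterns, low-rank learning, lower bounds, linear discriminant analysis, sharp thresholds.

## 1 Introduction

A classifier deployed on clinical records or sensor readings sees a different subset of features from one instance to the next. The best weights depend on this subset, and there are too many subsets to fit a separate model for each. Some structure must therefore be shared.

Gong et al. [1] share a dictionary. Their classifier is $\operatorname{sign}((H\bar{\mathbf m})^\top\mathbf x^o)$, where $\mathbf x^o$ is the zero-filled input, $\bar{\mathbf m}$ lists the observed and missing positions, and $H=U^\top V$ has rank at most $k$. Their generalization bound improves as $k$ decreases, and they propose lower-dimensional representations of the pattern as future work.

That bound does not measure the accuracy lost by reducing $k$. To find the limit of all such improvements, we replace the embedding $V\bar{\mathbf m}$ by an arbitrary $k$-dimensional function of the pattern. We also let the dictionary depend on the true distribution. For the Gaussian classes studied here, rank one is optimal when the data are complete. We show that random missingness raises the worst-case requirement to the smaller of the expected numbers of observed and missing features.

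The following informal picture explains this value. Suppose that almost $pd$ strong nuisance factors affect the data, with loading matrix $B$. A useful weight vector $w$ must satisfy $Bw\approx0$, which requires nearly all observed features. When one more feature becomes available, the vector typically uses it too, and must cancel its column of $B$ with the previously observed features. On those features, a rank-$k$ dictionary produces only a $k$-dimensional space of cancellations. This space must contain nearly all $qd$ missing columns, whose rank is about $\min(p,q)d$.

For Gaussian classes with a common covariance and independent missingness at a fixed rate, our contributions are as follows.

- We prove that $\min(p,q)d$ is the sharp threshold for a guarantee independent of the condition number $\kappa$. Below it, the worst-case efficiency is $\Theta(1/\kappa)$, which a single non-adaptive weight vector already achieves.
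- We construct dictionaries that cross this threshold. Their efficiency is optimal up to a constant factor for $2q\le k/d<p$.
- We prove that $pd$ is the sharp threshold for vanishing excess error. For $p\le1/2$ the two thresholds coincide.
- We prove a linear lower bound on rank plus first-layer width for the neural model of [1].

Section 2 reviews earlier work, and Section 3 states the results. Section 4 treats ranks below the first threshold, and Section 5 treats larger ranks. Section 6 concludes.

## 2 Related Work

### 2.1 Prediction with Incomplete Data

Bertsimas et al. [2] study weights that are affine, polynomial or piecewise constant in the pattern. Le Morvan et al. [3] approximate the Gaussian Bayes predictor by a Neumann series. Ma et al. [4] learn pattern embeddings and obtain nearly minimax rates when the patterns fall into cells with a common regression function. Ayme et al. [5] give lower bounds that come from limited samples.

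The closest approximation result is due to Reyero Lobo et al. [6]. They show that, for linear discriminant analysis with $d\ge3$, constant imputation is Bayes optimal for all class means exactly when the covariance is diagonal. In the other direction, Ayme et al. [7] identify high-dimensional regression models in which zero imputation has vanishing bias. Our bounds quantify the loss at ranks proportional to $d$, for every encoder and with unlimited data. We know of no earlier rank threshold for this problem.

### 2.2 Compression and Proof Techniques

Reboredo et al. [8] bound the number of linear measurements needed to classify complete Gaussian data. Beta laws for the information retained by random compression appear in [9]. In our problem, one measurement matrix must serve exponentially many patterns.

Several of our tools are classical. Lemma 4.1 is a standard random matrix construction in the tradition of Kashin [10]. Lemma 4.4 is a variant of the decoupling estimate of Bourgain and Tzafriri [11]; see also [12]. Section 4.3 counts polynomial sign patterns [13], as [1] does for its generalization bound. Section 5.3 uses the dimension count behind the Ledermann bound in factor analysis [14].

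## 3 Dictionary Models with Arbitrary Encoders

The main symbols are listed in Table 1.

TABLE 1: Notation.

| Symbol | Description |
|---|---|
| $S$; $p,q$ | observed set; observation and missing probabilities |
| $v_S$ | $v$ with the coordinates outside $S$ set to zero |
| $\mathbb R^S$; $\mathcal V_S$ | vectors supported in $S$; the set $\{v_S:v\in\mathcal V\}$ |
| $\mathcal U$ | dictionary, a subspace of $\mathbb R^d$ |
| $P_L$ | orthogonal projection onto $L$ |
| $\psi(g)$ | $\Phi(-\sqrt g)$, with $\Phi$ the standard normal distribution function |

### 3.1 Linear Model

An *instance* is a pair $(\mu,\Sigma)$ with $\Sigma\succ0$. Its condition number is that of $\Sigma$. The label $y$ is uniform on $\{-1,1\}$, and $x\mid y\sim N(y\mu,\Sigma)$. The set $S$ is independent of $(x,y)$ and contains each index independently with probability $p$.

A rank-$k$ model predicts $\operatorname{sign}\langle u(S),x_S\rangle$, where $u$ is any map into a subspace $\mathcal U$ of dimension at most $k$. The linear model of [1] is the case $u(S)=H\bar{\mathbf m}$.

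Define the Fisher ratio $J(w)=\langle\mu,w\rangle^2/(w^\top\Sigma w)$, with $J(0)=0$. For $\mathcal V\subseteq\mathbb R^d$, put
$$G(S)=\max_{w\in\mathbb R^S}J(w),\qquad G_{\mathcal V}(S)=\sup_{w\in\mathcal V_S}J(w).$$
Let $w^S\in\mathbb R^S$ solve $(\Sigma w^S)_S=\mu_S$. Then $\langle\mu,w\rangle=w^\top\Sigma w^S$ on $\mathbb R^S$. Hence every subspace $L\subseteq\mathbb R^S$ satisfies
$$\max_{w\in L}J(w)=G(S)-\min_{w\in L}\|\Sigma^{1/2}(w^S-w)\|^2.\tag{1}$$

By the Gaussian likelihood ratio test, the least error of any rule based on $\{\langle w,x\rangle:w\in L\}$ is $\psi(\max_LJ)$, and a linear rule attains it. The Bayes error and the least error with dictionary $\mathcal U$ are therefore
$$R^*=\mathbb E\,\psi(G(S)),\qquad R(\mathcal U)=\mathbb E\,\psi(G_{\mathcal U}(S)).$$
Pattern-dependent bias terms do not lower these values.

The *efficiency* of $\mathcal U$ is $\operatorname{eff}(\mathcal U)=\mathbb E[G_{\mathcal U}(S)/G(S)]$, with $0/0=1$. Its worst-case value is
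$$\eta_d(\alpha,\kappa)=\inf_{(\mu,\Sigma):\ \operatorname{cond}(\Sigma)\le\kappa}\ \ \sup_{\dim\mathcal U\le\alpha d}\operatorname{eff}(\mathcal U).$$

**Theorem 3.1.** *Fix $p,\alpha\in(0,1)$ and let $d\to\infty$. All dictionaries below have dimension at most $\alpha d$.*

*(a) If $\alpha<\min(p,q)$, there is $C=C(p,\alpha)$ such that, for each fixed $1\le\kappa<\infty$,*
$$1/\kappa\le\eta_d(\alpha,\kappa)\le C/\kappa+o(1).$$
*For each $\delta\in(0,1/2)$ and all large $d$, some instance with condition number at most $C\delta^{-2}\log(1/\delta)$ has $R^*\le\delta$ and $R(\mathcal U)\ge1/2-\delta$ for every $\mathcal U$.*

*(b) If $q<\alpha<p$, put $\rho=(\alpha-q)/(p-q)$. Then*
$$\rho-o(1)\le\eta_d(\alpha,\infty)\le15\alpha+o(1).$$
*Every instance has a dictionary with $R(\mathcal U)\le\mathbb E\,\psi(\rho\,G(S))+o(1)$.*

*(c) If $\alpha>p$, then $\eta_d(\alpha,\infty)\to1$, and every instance has a dictionary with $R(\mathcal U)\le R^*+o(1)$.*

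*(d) If $\alpha<p$ and $\kappa>1$, there is $c_0>0$ with the following property. For all large $d$, some instance with condition number at most $\kappa$ has $\operatorname{eff}(\mathcal U)\le1-c_0$ and $R(\mathcal U)\ge R^*+c_0$ for every $\mathcal U$.*

The $o(1)$ terms in (b) and (c) are uniform over instances. If $R^*\to0$, then $G(S)\to\infty$ in probability, so (b) and (c) give $R(\mathcal U)\to0$. Thus $\min(p,q)$ is a sharp threshold for classification error as well as for efficiency.

With one indicator per feature, the generalization bound of [1] counts $3kd$ parameters. By (a), avoiding chance-level error in the worst case forces this count to be of order $d^2$.

### 3.2 Extension to the Non-linear Model

A *gated network* of rank $k$ and width $h$ predicts
$$f\big(S,\ W(u(S)\odot x_S)\big).\tag{2}$$
Here $W\in\mathbb R^{h\times d}$, the map $u$ takes values in a subspace $\mathcal U$ of dimension $k$, and $f$ is any measurable function. This includes the neural model of [1] with a fully connected first layer of width $h$ and arbitrary later layers.

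**Theorem 3.2.** *For each $p\in(0,1)$ there are $\theta,C>0$ with the following property. For each $\delta\in(0,1/2)$ and all large $d$, some instance with condition number at most $C\delta^{-2}\log(1/\delta)$ has $R^*\le\delta$, while every gated network with $h+k\le\theta d$ has error at least $1/2-\delta$.*

The order is optimal, since $W=I$ and $u(S)=\mathbf 1$ allow the Bayes rule.

## 4 Rank Lower Bound Analysis

This section proves Theorems 3.1(a) and 3.2. All $o(1)$ terms are uniform over the models considered.

### 4.1 The Hard Instance

Fix $0<\epsilon\le p/4$. Put $r=\lfloor(p-\epsilon)d\rfloor$ and $s_0=\lceil(p-2\epsilon)d\rceil$.

**Lemma 4.1.** *There is $c=c(p,\epsilon)\in(0,1)$ such that, for large $d$, some $B\in\mathbb R^{r\times d}$ satisfies $\|B\|\le1$ and $\|Bv\|\ge c\|v\|$ for all $v$ with at most $s_0$ nonzero entries.*

*Proof:* Let $B=Z/(3\sqrt d)$, where $Z$ has independent standard normal entries. Then $\|B\|\le1$ with probability $1-o(1)$. The bound $\Pr(\chi_r^2\le tr)\le(et)^{r/2}$ gives $\Pr(\|Bv\|\le2c)\le(14c/\sqrt p)^r$ for each unit vector $v$.

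The $s_0$-sparse unit vectors have a $c$-net of size at most $2^d(3/c)^{s_0}$. Since $r-s_0\ge\epsilon d/2$, the union bound over this net is at most $(84/\sqrt p)^dc^{\epsilon d/2}$. This tends to zero for small $c$. Approximation by net points completes the proof. □

Fix such a $B$. For any $v$ and any index set $\Lambda$ with $|\Lambda|\le s_0$, we have $c\|v_\Lambda\|\le\|Bv\|+\|v_{\Lambda^c}\|$. Therefore
$$c\|v\|\le\|Bv\|+2\|v_{\Lambda^c}\|.\tag{3}$$

Let $\mathcal V$ be closed under scalar multiplication, and let $0<\sigma\le c/4$. We call $S$ *cancelling* for $\mathcal V$ if $\mathcal V_S$ contains a unit vector $w$ with $\|Bw\|\le\sigma$.

**Lemma 4.2.** *Let $\Sigma=I+(\kappa-1)B^\top B$, with $\kappa\ge1$, and let $a>0$. There is $\mu$ of norm $a$ such that $G(S)\ge\epsilon a^2/4$ with probability $1-o(1)$. Whenever $S$ is not cancelling for $\mathcal V$, we have $G_{\mathcal V}(S)\le a^2/(\kappa\sigma^2)$.*

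*Proof:* We have $G(S)\ge\|P_{\ker B\cap\mathbb R^S}\,\mu\|^2$. With probability $1-o(1)$, this subspace has dimension at least $|S|-r\ge\epsilon d/2$. If $\mu$ is uniform on the sphere of radius $a$, its squared projection then exceeds $\epsilon a^2/4$ with probability $1-o(1)$. Averaging gives a fixed $\mu$.

If $S$ is not cancelling, every unit $w\in\mathcal V_S$ has $w^\top\Sigma w\ge1+(\kappa-1)\sigma^2\ge\kappa\sigma^2$. □

It remains to show that cancelling patterns are rare. Fix $0<\tau\le p/2$ and generate $S=S_0\cup T$ in two steps. First include each index in $S_0$ with probability $(p-\tau)/(1-\tau)$. Then include each remaining index in $T$ with probability $\tau$. The set $S$ has the required law. Given $S$, each of its elements belongs to $T$ with probability
$$\frac{\tau q}{(1-\tau)p}\le\frac{2\tau}{p}.$$

Call an index $i$ *heavy* for $w$ if $|w_i|\ge c/(4\sqrt d)$. A *witness* for $(S_0,T)$ is a unit vector $w\in\mathcal V_S$ such that
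$$\|Bw\|\le\sigma,\qquad\|w_T\|^2\le\frac{8\tau}p,\qquad\#\{i\in T\text{ not heavy}\}\le\frac{24\epsilon\tau d}p.\tag{4}$$

**Lemma 4.3.** $\Pr(S\text{ is cancelling})\le2\Pr(\text{a witness exists})+o(1)$.

*Proof:* With probability $1-o(1)$, $|S|\le(p+\epsilon)d$. For each such cancelling $S$, fix a unit $w\in\mathcal V_S$ with $\|Bw\|\le\sigma$, depending only on $S$.

This vector has more than $s_0$ heavy indices. Otherwise (3), with $\Lambda$ the heavy set, would give $c\le c/4+c/2$. Hence at most $3\epsilon d$ elements of $S$ are not heavy. By Markov's inequality, each of the last two conditions in (4) fails with conditional probability at most $1/4$. □

### 4.2 Linear Dictionaries

A witness may depend on $T$, so we need an estimate that holds for all vectors at once.

**Lemma 4.4.** *Let $A$ be a symmetric $d\times d$ matrix with zero diagonal and $\|A\|\le1$. Let $T$ contain each element of a fixed subset of $[d]$ independently with probability $\tau$. With probability $1-O_\tau(d^{-1/2})$,*
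$$\|(Av_T)_T\|_1\le13\tau\sqrt d\,\|v_T\|\quad\text{for all }v.$$

*Proof:* Put $F(T_1,T_2)=\sup_{\|v\|\le1}\|(Av_{T_2})_{T_1}\|_1$, which is at most $\sqrt d$. Split $T$ into $T_1$ and $T_2$ by fair coins. Each off-diagonal position of $T\times T$ lies in $T_1\times T_2$ with probability $1/4$. Convexity gives
$$F(T,T)\le4\,\mathbb E[F(T_1,T_2)\mid T].\tag{5}$$

Condition on $T_2$. The indicators $\xi_i$ of $T_1$ are independent, with means at most $\tau$. Let $\varepsilon_i$ be independent random signs. We use symmetrization and then the contraction inequality $\mathbb E\sup_z\sum_i\varepsilon_i|z_i|\le\mathbb E\sup_z\sum_i\varepsilon_iz_i$, valid for any bounded set of vectors $z$ [15]. They give
$$\mathbb E[F(T_1,T_2)\mid T_2]\le\tau\sqrt d+2\,\mathbb E\big[\|(A(\varepsilon\odot\xi))_{T_2}\|\ \big|\ T_2\big]\le\tau\sqrt d+2\sqrt{\tau|T_2|}.$$

If $v$ attains the supremum, deleting $i$ from $T_1$ lowers $F$ by at most $|(Av_{T_2})_i|$. The squares of these amounts sum to at most one. By the Efron–Stein inequality [15], the conditional variance of $F$ is therefore at most one.

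Chebyshev's inequality gives $\Pr(|T_2|>\tau d)\le2/(\tau d)$. Consequently
$$\mathbb E\big(F(T_1,T_2)-3\tau\sqrt d\big)_+\le1+2/(\tau\sqrt d).$$
By (5) and Jensen's inequality, $\mathbb E(F(T,T)-12\tau\sqrt d)_+=O_\tau(1)$. Markov's inequality completes the proof. □

**Lemma 4.5.** *Let $\gamma=\min(p,q)-\alpha>0$ and $\epsilon=p\gamma/200$. There is $\sigma=\sigma(p,\alpha)>0$ such that $\Pr(S\text{ is cancelling for }\mathcal U)=o(1)$ for all subspaces with $\dim\mathcal U\le\alpha d$.*

*Proof:* Put $\beta=c^3\gamma^2/128$. Choose $\tau\le p/2$ with $13\sqrt{8\tau/p}\le\beta/2$, and let $\sigma=\tau\beta/4$.

With probability $1-o(1)$ we have $|S_0^c|\ge(\alpha+3\gamma/4)d$. Condition on such an $S_0$. Let $Q$ project onto $(B\mathcal U_{S_0})^\perp$, and put $K=B^\top QB$. Then $0\preceq K\preceq I$. Call $i$ *exposed* if $K_{ii}\ge c^2\gamma/4$.

We first show that many indices are exposed. Take any $\Lambda$ of size $\lceil(\alpha+\gamma/4)d\rceil$, which is at most $s_0$. The vectors $v\in\mathbb R^\Lambda$ with $Bv\perp B\mathcal U_{S_0}$ form a space of dimension at least $\gamma d/4$. On this space, $v^\top Kv=\|Bv\|^2\ge c^2\|v\|^2$. Thus $\sum_{i\in\Lambda}K_{ii}\ge c^2\gamma d/4$, and $\Lambda$ contains an exposed index. It follows that $S_0^c$ contains at least $\gamma d/2$ exposed indices.

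The matrix $A=K-\operatorname{diag}K$ has norm at most one. With probability $1-o(1)$, the set $T$ contains at least $\gamma\tau d/4$ exposed indices and satisfies Lemma 4.4 for this $A$.

Suppose that such a $T$ has a witness $w$. By (4), at least $\gamma\tau d/8$ elements of $T$ are both exposed and heavy. Therefore
$$\|(Kw_T)_T\|_1\ge\sum_{i\in T}K_{ii}|w_i|-13\tau\sqrt d\,\|w_T\|\ge\frac{\tau\beta\sqrt d}{2}=2\sigma\sqrt d.$$
However, $w_{S_0}\in\mathcal U_{S_0}$, so $QBw_{S_0}=0$ and $Kw_T=B^\top QBw$. This gives $\|Kw_T\|_1\le\sigma\sqrt d$, a contradiction. A witness thus exists with probability $o(1)$, and Lemma 4.3 applies. □

*Proof of Theorem 3.1(a):* For any instance, $J(\mu_S)\ge\|\mu_S\|^2/\lambda_{\max}(\Sigma)$ and $G(S)\le\|\mu_S\|^2/\lambda_{\min}(\Sigma)$. Hence $\mathbb R\mu$ has efficiency at least $1/\kappa$.

The instance of Lemma 4.2 has condition number at most $\kappa$. By Lemma 4.5, every dictionary has efficiency at most $4/(\epsilon\sigma^2\kappa)+o(1)$ on it. Now take
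$$a^2=(8/\epsilon)\log(2/\delta),\qquad\kappa=4a^2/(\sigma\delta)^2.\tag{6}$$
Since $1/2-\sqrt g\le\psi(g)\le e^{-g/2}$, we obtain $R^*\le\delta/2+o(1)$ and $R(\mathcal U)\ge1/2-\delta/2-o(1)$. □

### 4.3 Gated Networks

We use the following bound [13, Proposition 5.5]. If $N\ge\ell$, then $N$ real polynomials of degree at most $\Delta$ in $\ell$ variables have at most $(8e\Delta N/\ell)^\ell$ sign patterns in $\{-,0,+\}^N$.

**Lemma 4.6.** *Let $\epsilon=pq/200$ and $\Delta\ge1$. There are $\sigma(p)>0$ and $\theta(p,\Delta)>0$ with the following property. Suppose that $\mathcal V$ is closed under scalar multiplication and is the image of a polynomial map of degree at most $\Delta$ in at most $\theta d$ variables. Then $\Pr(S\text{ is cancelling for }\mathcal V)=o(1)$.*

*Proof:* Put $\tau=p/16$, $\sigma=c^2\sqrt{q\tau}/64$ and $j_0=\lceil2/(\sigma\sqrt p)\rceil$. We may discard the event, of probability $o(1)$, that $|T|\notin[q\tau d/2,\,2\tau d]$. By (4), a witness then has at least $q\tau d/4$ heavy indices in $T$.

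Condition on $S_0$. The *code* of a witness $w$ is the list of signs of $w_i-j\sigma/\sqrt d$ for $i\in S_0$ and integers $|j|\le j_0$. After adding dummy variables, we may take $\ell=\lfloor\theta d\rfloor$. For small $\theta$, the number of codes is at most
$$\big(8e\Delta(2j_0+1)d/\ell\big)^\ell\le2^{q\tau d/8}.$$

Let $w$ and $w'$ be witnesses for $T$ and $T'$ with the same code. Put
$$\Lambda=T\cup T'\cup\{i:|w_i|>2/\sqrt{pd}\}.$$
Then $|\Lambda|\le pd/2\le s_0$, and $|w_i-w_i'|\le\sigma/\sqrt d$ outside $\Lambda$. By (3), $\|w-w'\|\le4\sigma/c$. Since $w'$ vanishes on $T\setminus T'$, at most $256\sigma^2d/c^4=q\tau d/16$ heavy indices of $w$ lie there.

For each code that occurs, fix one pair $(T,w)$ and let $D$ be its set of heavy indices in $T$. Every $T'$ having a witness with this code contains at least half of $D$. That event has probability at most $2^{|D|}\tau^{|D|/2}\le2^{-q\tau d/4}$. A union bound over the codes, followed by Lemma 4.3, completes the proof. □

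*Proof of Theorem 3.2:* Let $\mathcal V=\{(W^\top z)\odot u:z\in\mathbb R^h,\ u\in\mathcal U\}$. This set is closed under scalar multiplication and is the image of a quadratic map in $h+k$ variables.

Given $S$, the network (2) reads $x$ only through a subspace contained in $\mathcal V_S$. Its error is therefore at least $\mathbb E\,\psi(G_{\mathcal V}(S))$. Apply Lemmas 4.2 and 4.6 with the parameters (6). □

## 5 Dictionaries Above the Threshold

### 5.1 A Random Whitened Dictionary

The following dictionary depends on $\Sigma$, but not on $\mu$ or on the law of the pattern.

**Theorem 5.1.** *Let $\mathcal U$ be spanned by $k$ independent $N(0,\Sigma^{-1})$ vectors. Fix a pattern $S$ with $s$ observed and $b$ missing features. If $k\ge s$, then $\mathcal U_S=\mathbb R^S$ almost surely. If $b<k<s$, then $G_{\mathcal U}(S)/G(S)$ stochastically dominates a $\operatorname{Beta}(\frac{k-b}2,\frac{s-k}2)$ variable, whose mean is $(k-b)/(s-b)$.*

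*Proof:* The first claim holds because the restricted Gaussian vectors are nondegenerate. For the second, we may assume $G(S)>0$. Work in $\mathbb R^S$, and let $\Gamma=\Sigma_{SS}$.

The space $\Gamma^{1/2}\mathcal U_S$ is spanned by independent Gaussian vectors with covariance $A=\Gamma^{1/2}(\Sigma^{-1})_{SS}\Gamma^{1/2}$. By the block inverse formula, $A-I$ is positive semidefinite with rank at most $b$. The orthogonal complement of this space is distributed as $A^{-1/2}L$, where $L$ is a uniformly random subspace of dimension $s-k$. With the unit vector $v=\Gamma^{1/2}w^S/\sqrt{G(S)}$, identity (1) gives
$$1-\frac{G_{\mathcal U}(S)}{G(S)}=\max_{z\in L\setminus\{0\}}\frac{\langle v,A^{-1/2}z\rangle^2}{\|A^{-1/2}z\|^2}.\tag{7}$$

Choose $F\subseteq\ker(A-I)\cap v^\perp$ of dimension $s-b-1$. The vector $v'=A^{-1/2}v$ is orthogonal to $F$ and has norm at most one. Bessel's inequality gives
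$$\|A^{-1/2}z\|^2\ge\langle v',z\rangle^2+\|P_Fz\|^2.$$
Put $\hat v=v'/\|v'\|$ and $F'=F\oplus\mathbb R\hat v$. The quotient in (7) is then at most $\langle\hat v,z\rangle^2/\|P_{F'}z\|^2$.

Almost surely $P_{F'}$ is injective on $L$. Its image is a uniformly random $(s-k)$-dimensional subspace of the $(s-b)$-dimensional space $F'$. Thus (7) is at most the squared length of the projection of $\hat v$ onto this image, which has law $\operatorname{Beta}(\frac{s-k}2,\frac{k-b}2)$. □

Take $k=\lfloor\alpha d\rfloor$, and note that $s/d\to p$ and $b/d\to q$ in probability. If $\alpha>p$, this proves Theorem 3.1(c).

If $q<\alpha<p$, the beta variable converges in probability to $\rho$, and its law does not depend on the instance. Also, $\psi(\rho g)$ is continuous in $\rho>0$, uniformly in $g\ge0$. Averaging over $\mathcal U$ proves both guarantees in Theorem 3.1(b).

### 5.2 Tightness of the Efficiency

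**Theorem 5.2.** *If $t>q$ and $\alpha+t<p^2$, then*
$$\limsup_{d\to\infty}\eta_d(\alpha,\infty)\le\frac{q/t+\alpha/(1-t)}{p^2-\alpha-t}.\tag{8}$$

*Proof:* Put $k=\lfloor\alpha d\rfloor+1$, $b_1=\lfloor td\rfloor$ and $r=k+b_1+1$. Let $L$ be a uniformly random subspace of dimension $d-r-1$. Take a new matrix $B\in\mathbb R^{r\times d}$ with kernel $L+\mathbb R\mathbf 1$. Almost surely this kernel has no nonzero vector supported on $r$ coordinates, so any $r$ columns of $B$ are independent. Consider
$$\mu=\mathbf 1/\sqrt d,\qquad\Sigma_\lambda=I-(1-1/d)\mu\mu^\top+\lambda B^\top B.$$
In this proof, $T=S^c$ and $b=|T|$.

*Step 1: the Bayes rule.* For $b=(q+o(1))d$, the intersection $L\cap(\mathbb R^S\oplus\mathbb R\mathbf 1_T)$ is a uniformly random subspace of dimension $d-r-b$ in a space of dimension $d-b+1$. Let $\beta$ be the squared length of the projection of $\mathbf 1_T/\sqrt b$ onto it. Then $\beta\to(p-\alpha-t)/p$ in probability.

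Rescaling this projection gives $v\in L$ with $v_T=\mathbf 1_T$ and $\|v\|^2=b/\beta$. The vector $\mathbf 1-v$ lies in $\ker B\cap\mathbb R^S$, and its angle $\phi$ with $\mathbf 1$ satisfies $\sin^2\phi\le b/(\beta d)$. Its Fisher ratio is $1/(\tan^2\phi+1/d)$. We can therefore fix $L$ so that, with probability $1-o(1)$ over $S$ and for all $\lambda\ge0$,
$$G(S)\ge\frac{p^2-\alpha-t}{pq}-o(1).\tag{9}$$

*Step 2: limiting dictionaries.* Fix $d$, and take any dictionaries $\mathcal U_\lambda$ along a sequence $\lambda\to\infty$. Add $\mathbf 1$ to each, so that its dimension is at most $k$. Pass to a subsequence on which, for every $T$, the space $\mathcal U_\lambda+\mathbb R^T$ has constant dimension and converges to a subspace $V(T)$.

Then $V(T)$ contains $\mathbf 1$ and $\mathbb R^T$, and $\dim V(T)\le k+|T|$. Moreover, $V(T)\subseteq V(T\cup\{i\})$ with codimension at most one. Let $\Pi(T)$ project onto $K(T)=V(T)\cap\ker B$. We claim that, for $b\ge1$,
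$$\limsup_\lambda G_{\mathcal U_\lambda}(S)\le d\,\|\Pi(T)\mathbf 1_T\|^2/b^2.\tag{10}$$

Along a subsequence attaining the limit superior, unit maximizers converge to some $w\in V(T)\cap\mathbb R^S$. If $Bw\ne0$ or $w\perp\mathbf 1$, the ratio tends to zero. Otherwise rescale $w$ to $\mathbf 1-v$ with $v\perp\mathbf 1$. Then $v\in K(T)$, and the limiting ratio is at most $d/(1+\|v\|^2)$. Since $b=\langle v,\mathbf 1_T\rangle\le\|v\|\,\|\Pi(T)\mathbf 1_T\|$, we obtain (10).

*Step 3: a dimension count.* Let $|T|<b_1$. The space $BV(T)$ has dimension at most $k+|T|-\dim K(T)<r$, so it contains at most that many columns of $B$. These include the columns indexed by $T$. Thus at most $k-\dim K(T)$ indices $i\notin T$ have $Be_i\in BV(T)$.

For every other $i\notin T$, we have $V(T\cup\{i\})=V(T)+\mathbb Re_i$, and hence $K(T\cup\{i\})=K(T)$. Since $\operatorname{tr}\Pi(T)=\dim K(T)$,
$$\sum_{i\notin T}\Pi(T\cup\{i\})_{ii}\le k.\tag{11}$$

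*Step 4: averaging.* For a uniform set $T$ of size $j$, put $f_j=\mathbb E\|\Pi(T)\mathbf 1_T\|^2/j^2$. Let $i$ be uniform in $T$, where $2\le j\le b_1$. By (11), $\mathbb E\,\Pi(T)_{ii}\le k/(d-b_1)$.

We have $\Pi(T\setminus\{i\})\preceq\Pi(T)$. Given $T$, the vector $(\mathbf 1_T-e_i)/(j-1)$ has mean $\mathbf 1_T/j$. Separating mean and variance gives
$$f_{j-1}\le f_j+\frac{k}{(d-b_1)(j-1)^2}.$$
Since $f_{b_1}\le1/b_1$, summation yields, for $b=(q+o(1))d$,
$$d\,f_b\le\frac1t+\frac{\alpha}{(1-t)q}+o(1).$$
Choose $\mathcal U_\lambda$ with efficiency within $1/\lambda$ of the supremum, and combine this bound with (9) and (10). The exceptional patterns contribute $o(1)$ because $G_{\mathcal U}\le G$. This proves (8). □

For $q<\alpha\le1/15$, taking $t=1/2$ bounds (8) by $4\alpha/0.3<15\alpha$. For larger $\alpha$ the bound $15\alpha$ is trivial. This completes Theorem 3.1(b).

If $2q\le\alpha<p$, then $\rho\ge\alpha/2$, so the worst-case efficiency has order $\alpha$. If $\alpha\to0$ and $q/\alpha\to0$ after $d\to\infty$, take $t=\sqrt{q/\alpha}$. Both $\rho$ and (8) are then $(1+o(1))\alpha$, so the random dictionary also has the optimal leading constant in this limit.

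### 5.3 The Threshold for Bayes Optimality

It remains to prove Theorem 3.1(d). Put $\gamma=p-\alpha$, and fix $n$ with $2+\sqrt{2n}\le\gamma n/2$. For an $n\times n$ covariance $\Sigma_0$ and $A\subseteq[n]$, write $\Omega^A=((\Sigma_0)_{AA})^{-1}$. For a matrix $0\preceq K\preceq I$ on $\mathbb R^A$, define
$$g_A(K)=\sum_{i\in A}\Big[(\Omega^AK\Omega^A)_{ii}K_{ii}-(K\Omega^A)_{ii}^2\Big].$$
The $i$-th term is the Gram determinant of $K^{1/2}\Omega^Ae_i$ and $K^{1/2}e_i$, so it is nonnegative.

**Lemma 5.3.** *For almost every $\Sigma_0\succ0$, there is $g_0>0$ such that $g_A(K)\ge g_0$ for all such $A$ and $K$ with $\operatorname{tr}K\ge\sqrt{2n}$.*

*Proof:* Symmetric matrices of nullity at least $\nu$ have codimension $\nu(\nu+1)/2$. For $\nu\ge\sqrt{2n}$ this exceeds $n$, so adding arbitrary diagonal matrices still gives a null set. For $A'\subseteq A$, the map $\Sigma_0\mapsto(\Omega^A)_{A'A'}$ is a submersion. Hence, for almost every $\Sigma_0$, all matrices $(\Omega^A)_{A'A'}-D$ with $D$ diagonal have nullity below $\sqrt{2n}$.

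Suppose that $g_A(K)=0$, and let $A'=\{i:K_{ii}>0\}$. The matrix $K$ is supported on $A'\times A'$. For each $i\in A'$, the vanishing Gram determinant gives $K\Omega^Ae_i=D_{ii}Ke_i$ for some scalar $D_{ii}$. Thus $K_{A'A'}((\Omega^A)_{A'A'}-D)=0$, and $\operatorname{tr}K\le\operatorname{rank}K<\sqrt{2n}$. Continuity and compactness now give $g_0$. □

*Proof of Theorem 3.1(d):* Choose such a $\Sigma_0$ with $I\preceq\Sigma_0\preceq\kappa I$. Choose a unit $\mu_0$ for which all entries of all vectors $\Omega^A(\mu_0)_A$ are nonzero. Let $w_0^A$ denote the optimal weights for $(\mu_0,\Sigma_0)$. Substitution in their defining equations gives, for $i\in A$,
$$w_0^A-w_0^{A\setminus\{i\}}=\frac{(w_0^A)_i}{\Omega^A_{ii}}\,\Omega^Ae_i.\tag{12}$$
Let $a_0>0$ be the least absolute value of these scalar coefficients.

Form an instance from $N=\lfloor d/n\rfloor$ diagonal blocks $(\mu_0/\sqrt N,\Sigma_0)$. The remaining features are independent standard normal noise. Then $G\le1$.

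Let $Q(S)$ project onto $\mathcal U^\perp\cap\mathbb R^S$. This projection increases with $S$ and has trace at least $|S|-\alpha d$. By (1),
$$G(S)-G_{\mathcal U}(S)\ge\|Q(S)w^S\|^2.$$

Independently of $S$ and of each other, choose uniform indices $i_j$, one in each block $j$. Put $\Lambda=\{i_1,\dots,i_N\}$ and $Q^*=Q(S\setminus\Lambda)$. Given $\Lambda$ and $S\setminus\Lambda$, the block structure gives
$$w^S=w^{S\setminus\Lambda}+\sum_j\mathbb 1[i_j\in S]\,v_j$$
with fixed vectors $v_j$. The indicators are independent, so
$$\mathbb E[G-G_{\mathcal U}]\ge\mathbb E\|Q^*w^S\|^2\ge pq\sum_j\mathbb E\|Q^*v_j\|^2.\tag{13}$$

Let $Q_j=Q(S\setminus(\Lambda\setminus\{i_j\}))$. Let $A_j$ be the observed part of block $j$, and let $K_j$ be the principal submatrix of $Q_j$ on $A_j$. None of these depends on $i_j$.

If $i_j=i\in A_j$, then $\operatorname{ran}Q^*=\operatorname{ran}Q_j\cap e_i^\perp$. Hence $\|Q^*v_j\|$ is the distance from $Q_jv_j$ to $\mathbb RQ_je_i$. Since $\|Q_je_i\|\le1$, the squared distance is at least the Gram determinant of these two vectors. Using (12) and averaging over $i_j$ gives
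$$\mathbb E\|Q^*v_j\|^2\ge\frac{a_0^2}{nN}\,\mathbb E\,g_{A_j}(K_j).\tag{14}$$

Finally, $Q_j\succeq Q^*$. For large $d$, this gives
$$\sum_j\mathbb E\operatorname{tr}K_j\ge\mathbb E\operatorname{tr}Q^*-n\ge\gamma d-N-n\ge(\gamma n-2)N.$$
Each trace is at most $n$, so $\sum_j\Pr(\operatorname{tr}K_j\ge\sqrt{2n})\ge\gamma N/2$. Lemma 5.3, (13) and (14) now yield
$$\mathbb E[G-G_{\mathcal U}]\ge\frac{pq\,a_0^2g_0\gamma}{2n}.$$
Since $G\le1$, we have $1-G_{\mathcal U}/G\ge G-G_{\mathcal U}$. Also, $-\psi'\ge1/10$ on $(0,1]$. Both assertions of (d) follow. □

## 6 Conclusion and Future Work

For Gaussian classes with a common covariance and independent missingness at a fixed rate, we determined how far a pattern-adaptive dictionary can be compressed. The threshold for a guarantee independent of conditioning is $\min(p,q)d$, and the threshold for vanishing excess error is $pd$. The lower bounds hold for every pattern encoder and every training method. They are worst-case statements, so low rank may still work well on particular datasets.

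Our positive results use the population parameters and an encoder that is generally not affine. They do not show that the affine encoder of [1] attains these thresholds. The exact efficiency between the thresholds, the behavior at the thresholds themselves, and the best constant in Theorem 3.2 remain open. Group-wise missingness is a natural next case.
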